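# Bayesian optimization on the symmetric group: critical budget and regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows kernel and the position kernel are standard covariance functions for Bayesian optimization over permutations. Their information gain and minimax regret have remained undetermined as the number $N$ of items grows. We show that both kernels have the same sharp critical budget $\exp((1+o(1))NH)$, where $H$ is the entropy of the spectrum of an Ornstein–Uhlenbeck covariance. Below it, random search is asymptotically minimax. Above it, the average regret vanishes. We then find the exact exponents of the information gain and of the regret, for every polynomial bandwidth and every budget $(N!)^s$. The position kernel has one intermediate regime, while the Mallows kernel has infinitely many.

## 1 Introduction

Many design problems ask for the best order of $N$ objects. One may have to schedule jobs, assign facilities to sites or place blocks on a chip. Often the quality of an order is only available through a costly and noisy experiment. The task is then to maximize an unknown function on the symmetric group $S_N$ with a budget of $T$ evaluations.

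Bayesian optimization addresses this task by means of a covariance kernel. Two usual choices are the Mallows kernel [7], built on Kendall's distance, and the position kernel [19, 12], built on Spearman's footrule. General theory bounds the regret in terms of the maximal information gain $\gamma_T$ of the kernel [15, 17, 9]. For the usual Euclidean kernels, the eigenvalues are well understood, and upper and lower bounds nearly match [16, 14].

Much less is known on $S_N$. Deshwal et al. [4] bound the regret for the Kendall kernel, which is linear in the pairwise comparisons, and use the Mallows kernel without a guarantee. Oh et al. [12] bound the information gain of the position kernel through its extreme eigenvalues. They note that, for fixed $N$, every kernel has $\gamma_T=O(\log T)$, so the effect of the kernel only shows before that regime is reached. Zagier [20] computed the determinant of the Mallows matrix. Mania et al. [11] describe its features and leave the finer properties of its Fourier transform open. These results do not locate the budget at which optimization becomes possible, and they do not give the regret beyond it.

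We answer both questions. First, we locate the critical budget, including the constant in its exponent. Second, we determine $\gamma_T$ and the minimax regret up to factors $T^{o(1)}$ when $T$ is a power of $N!$. Third, we treat smaller budgets for wide Mallows kernels, including the usual normalization of the distance by its diameter. The main device is to regard a permutation as the ranking of $N$ independent uniform variables. The Mallows kernel then becomes the covariance of a product of comparisons along a random graph, which can be studied one scale at a time.

Section 2 introduces the kernels and relates the regret to their spectrum. Section 3 states the three theorems, and Section 4 concludes. All proofs are in the appendix.

## 2 Covariance models for permutations

### 2.1 Two kernels

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. For $\sigma\in S_N$, the number $\sigma(i)$ is the rank of item $i$. Put $\chi_{ij}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i))$. Kendall's distance and the footrule are

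$$d_K(\sigma,\pi)=\#\{i<j:\chi_{ij}(\sigma)\ne\chi_{ij}(\pi)\},\qquad d_F(\sigma,\pi)=\sum_i|\sigma(i)-\pi(i)|.$$

For a bandwidth parameter $\theta>0$, set

$$q=e^{-\theta},\qquad p=\frac{1-q}{2},\qquad \beta=N(1-q).$$

The Mallows kernel is $K^M=q^{d_K}$ and the position kernel is $K^P=q^{d_F}$. We write $K$ for either one. Both are invariant under right translations. Both are restrictions of Kronecker powers, and hence strictly positive definite [3, Proposition 1 and its proof]. Explicitly,

$$K^P(\sigma,\pi)=\prod_i q^{|\sigma(i)-\pi(i)|},\qquad K^M(\sigma,\pi)=\prod_{i<j}\big(1-p+p\chi_{ij}(\sigma)\chi_{ij}(\pi)\big)=\mathbb E[\chi_G(\sigma)\chi_G(\pi)].\tag{1}$$

Here $G$ is the random graph on $[N]$ that contains each edge independently with probability $p$, and $\chi_G=\prod_{ij\in G}\chi_{ij}$. See also the feature expansion in [11].

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space, and $\|\cdot\|_2$ the $L^2$ norm for the uniform probability. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the matrix $\rho=K/N!$. They sum to one, and $\mu_1$ is the common row sum. We have $d_F\ge d_K$ [6] and $\sum_\sigma q^{d_K(\sigma,\mathrm{id})}=\prod_{j\le N}\frac{1-q^j}{1-q}$. Therefore

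$$\sum_\sigma K(\sigma,\mathrm{id})\le(1-q)^{-N},\qquad \|K(\cdot,\mathrm{id})\|_2^2\le\mu_1\le\min\{1,(e/\beta)^N\}.\tag{2}$$

### 2.2 Regret and effective dimension

At time $t$, a possibly randomized strategy chooses $\sigma_t$ from the past and observes $f(\sigma_t)+\varepsilon_t$. The $\varepsilon_t$ are independent standard Gaussian variables. The minimax regret and the maximal information gain are

$$R_T=\inf_{\text{strategy}}\ \sup_{\|f\|_K\le1}\mathbb E\sum_{t=1}^T\big(\max f-f(\sigma_t)\big),\qquad \gamma_T=\max_{\sigma_1,\dots,\sigma_T}\frac12\log\det\big(I+(K(\sigma_i,\sigma_j))_{i,j}\big).$$

For $\tau>0$, define

$$D(\tau)=\sum_i\frac{\tau\mu_i}{1+\tau\mu_i},\qquad \Gamma(\tau)=\sum_i\log(1+\tau\mu_i).$$

The effective dimension $D(\tau)$ is increasing and at most $\min(\tau,N!)$.

**Proposition 1.** *Let $\ell=\log(2T^2N!)$. For all $T\ge1$ and $\tau>0$,*

$$\frac1{D(\tau)}=\min\Big\{\frac{\|f\|_K^2}{\tau}+\|f\|_2^2:\ f(\mathrm{id})=1\Big\},\tag{3}$$

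$$\frac T2\log\Big(1+\frac{D(T)}T\Big)\le\gamma_T\le\frac{\Gamma(T)}2\le\frac{D(T)}2\big(1+\log(1+T)\big),\tag{4}$$

$$R_T\ge\frac T{\sqrt\tau}\Big[\sqrt{D(\tau)}\,\big(1-\sqrt{T/\tau}\big)-1\Big],\tag{5}$$

$$R_T\le\min\big\{T,\ 4+120\sqrt{T\ell\,\Gamma(T/\ell)}\big\}.\tag{6}$$

Take $\tau=4T$ in (5). Whenever $\log T/\log N\to\infty$ and $D(T)\to\infty$, we obtain

$$\gamma_T=D(T)\,T^{o(1)},\qquad R_T=\sqrt{TD(T)}\ T^{o(1)}.\tag{7}$$

**Remark 1.** Proposition 1 adapts standard arguments to an invariant kernel. The strategy behind (6) is phased elimination as in [9]. The bound (5) hides a peak as in [14]. The lower bound in (4) is related to the learning-curve bound of [13]. Our contribution is the evaluation of $D$.

## 3 Regret on the symmetric group

From now on $N\to\infty$, and both $\theta$ and $T$ may depend on $N$.

### 3.1 The critical budget

Let $\alpha_1(\beta)\ge\alpha_2(\beta)\ge\cdots$ be the eigenvalues of the kernel $e^{-\beta|x-y|}$ on $L^2[0,1]$. They sum to one. Define

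$$H(\beta)=\sum_j\alpha_j(\beta)\log\frac1{\alpha_j(\beta)}.$$

Lemma 2 shows that $H(\beta)\sim\frac\beta3\log\frac1\beta$ as $\beta\to0$, and that $H(\beta)\sim\log\beta$ as $\beta\to\infty$.

**Theorem 1.** *Let $K$ be $K^M$ or $K^P$, and assume that $N^2\theta\to\infty$. Let $I$ be a random index with $\mathbb P(I=i)=\mu_i$. Then*

$$\frac{\log(1/\mu_I)}{NH(\beta)}\longrightarrow1\quad\text{in probability}.\tag{8}$$

*Consequently, for every fixed $\epsilon\in(0,1)$:*

1. *if $\log T\le(1-\epsilon)NH(\beta)$, then $R_T/T\to1$ and $\gamma_T/T\to\frac12\log2$;*
2. *if $\log T\ge(1+\epsilon)NH(\beta)$, then $R_T/T\to0$ and $\gamma_T/T\to0$.*

Uniform random search has regret at most $T$, so it is asymptotically minimax in the first case.

**Remark 2.** For tensor product fields, an entropy is known to govern the approximation complexity [10]. There, $\log(1/\mu_I)$ is a sum of independent variables. This fails on $S_N$. We use characters instead, in the spirit of the link between Young diagrams and spectra in [18, 8].

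### 3.2 Factorial budgets

Assume now that

$$1-q=N^{-a+o(1)}\quad\text{for some }a\ge0,\qquad\text{and put }c=\min(a,1).\tag{9}$$

For $a>0$, this means $\theta=N^{-a+o(1)}$. A fixed $\theta$ corresponds to $a=0$. For $h=0,1,2,\dots$, let

$$s_h=1+a-\Big(a+c+\frac{ch}2\Big)2^{-h},\qquad u_h=1-c\,2^{-h}.$$

These points start at $(1-c,1-c)$ and converge to $(1+a,1)$. We define two continuous functions $u^M$ and $u^P$ of $s$. Both equal $s$ on $[0,1-c]$ and $1$ on $[1+a,\infty)$. In between:

- $u^M$ interpolates linearly between the successive points $(s_h,u_h)$;
- $u^P$ is affine.

**Theorem 2.** *Assume (9), and let $T=(N!)^{s+o(1)}$ with $s>0$. Let $u=u^M$ for the Mallows kernel and $u=u^P$ for the position kernel. Then*

$$\gamma_T=(N!)^{u(s)+o(1)},\qquad R_T=(N!)^{\frac{s+u(s)}2+o(1)}.$$

For $a>0$, the slope of $u^M$ on $[s_{h-1},s_h]$ is $2c/(2a+ch)$. Thus $u^M$ is concave with infinitely many corners, and $u^M>u^P$ on $(1-c,1+a)$. In this range, the unit ball of the Mallows kernel is strictly harder to optimize than that of the position kernel.

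**Example.** Take $\theta=1/N$. The critical budget is $e^{(H(1)+o(1))N}$. Up to factors $T^{o(1)}$, the minimax regret is as follows.

| Range of $s$ | Mallows kernel | Position kernel |
|---|---|---|
| $(0,\,3/4]$ | $T^{5/6}$ | $T^{3/4}$ |
| $[3/4,\,5/4]$ | $T^{3/4}(N!)^{1/16}$ | $T^{3/4}$ |
| $[5/4,\,25/16]$ | $T^{7/10}(N!)^{1/8}$ | $T^{3/4}$ |
| $\cdots$ | $\cdots$ | $T^{3/4}$ |
| $[2,\infty)$ | $\sqrt{T\,N!}$ | $\sqrt{T\,N!}$ |

**Remark 3.** The proof explains the powers of two. The point $(s_h,u_h)$ comes from graphs in (1) that join the items in pairs, then join these pairs in pairs, and so on for $h$ rounds. Each round acts at its own spatial scale.

### 3.3 Smaller budgets

If $a<1$ and $\log T=o(N\log N)$, Theorem 1 gives $R_T\sim T$. For $a>1$, further regimes appear.

**Theorem 3.** *Let $K=K^M$ and assume (9) with $a>1$. Suppose that $\log T/\log N\to\infty$, that $\log T=o(N\log N)$, and that $\log T=N^{\kappa+o(1)}$ with $\kappa\in[0,1]$. Then $\gamma_T=T^{\zeta+o(1)}$ and $R_T=T^{(1+\zeta)/2+o(1)}$, where*

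$$\zeta=\min\Big\{1,\ \max\Big(\frac{2-2\kappa}{a-\kappa},\ \frac{4-2\kappa}{2a+\kappa}\Big)\Big\}.$$

**Example.** Dividing Kendall's distance by its diameter gives $a=2$. The regret exponent then decreases from $1$ at $\kappa=0$ to $7/10$ at $\kappa=1$. It has a corner at $\kappa=1/2$, where it equals $5/6$.

## 4 Conclusion

The Mallows and position kernels make optimization possible at the same budget, which is given by a one-dimensional entropy. At factorial budgets their regrets differ, and we have found both exponents exactly. Between them, Theorems 1–3 give the Mallows exponent for all $a\ne1$, from superpolynomial to factorial budgets.

The results count evaluations, and the strategy that attains them is not computationally efficient. We have not treated polynomial budgets when $N^2\theta$ is bounded. We also leave open the exponent between the critical and the factorial budgets in two cases: the Mallows kernel with $a=1$, and the position kernel with $a\ge1$.

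## References

[1] H. Araki and E. Lieb. Entropy inequalities. *Comm. Math. Phys.* 18, 1970.

[2] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[3] F. Bachoc, B. Broto, F. Gamboa and J.-M. Loubes. Gaussian field on the symmetric group: prediction and learning. *Electron. J. Stat.* 14, 2020.

[4] A. Deshwal, S. Belakaria, J. R. Doppa and D. H. Kim. Bayesian optimization over permutation spaces. *AAAI*, 2022.

[5] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[6] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B* 39, 1977.

[7] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. *ICML*, 2015.

[8] M. Keyl and R. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.

[9] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

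[10] M. Lifshits and E. Tulyakova. Curse of dimensionality in approximation of random fields. *Probab. Math. Statist.* 26, 2006.

[11] H. Mania, A. Ramdas, M. Wainwright, M. Jordan and B. Recht. On kernel methods for covariates that are rankings. *Electron. J. Stat.* 12, 2018.

[12] C. Oh, R. Bondesan, E. Gavves and M. Welling. Batch Bayesian optimization on permutations using the acquisition weighted kernel. *NeurIPS*, 2022.

[13] M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS*, 1998.

[14] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[15] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[16] S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

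[17] M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

[18] A. Vershik and S. Kerov. Asymptotic theory of characters of the symmetric group. *Funct. Anal. Appl.* 15, 1981.

[19] M. Zaefferer, J. Stork and T. Bartz-Beielstein. Distance measures for permutations in combinatorial efficient global optimization. *PPSN*, 2014.

[20] D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.* 147, 1992.

## A Proofs for Section 2

**Proof of Proposition 1.**

*Step 1: proof of (3).* Let $(\phi_i)$ be an $L^2$-orthonormal eigenbasis of $\rho$. The squared norm $\|f\|_K^2+\tau\|f\|_2^2$ has reproducing kernel

$$K_\tau=\sum_i\frac{\mu_i}{1+\tau\mu_i}\,\phi_i\otimes\phi_i.$$

This kernel is right-invariant, so its diagonal is constant and equal to $D(\tau)/\tau$. Hence (3) holds, with minimizer $g_\tau=K_\tau(\cdot,\mathrm{id})/K_\tau(\mathrm{id},\mathrm{id})$. By Cauchy–Schwarz, $|g_\tau|\le1$.

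*Step 2: proof of (4).* For a probability $\nu$ on $S_N$, consider

$$\log\det\Big(I+\tau\sum_\sigma\nu(\sigma)\,K(\cdot,\sigma)\otimes K(\cdot,\sigma)\Big),$$

with the determinant taken in the reproducing kernel Hilbert space. This function of $\nu$ is concave and invariant under right translations. It is therefore largest at the uniform probability, where it equals $\Gamma(\tau)$. For every design of $m$ points and every $\lambda>0$, it follows that

$$\log\det\big(I+\lambda^{-1}(K(\sigma_i,\sigma_j))_{i,j}\big)\le\Gamma(m/\lambda).\tag{10}$$

Together with $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$, this gives the upper bounds in (4).

Given at most $T$ points, the Kriging variance with unit nugget satisfies

$$1/v(\pi)=\min\Big\{\|f\|_K^2+\sum_jf(\sigma_j)^2:\ f(\pi)=1\Big\}.$$

Insert $f(\sigma)=g_T(\sigma\pi^{-1})$ and average over $\pi$. The average is at most $T/D(T)$, so some $\pi$ has $v(\pi)\ge D(T)/T$. Adding this point multiplies the determinant by $1+v(\pi)$. Doing so $T$ times gives the lower bound.

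*Step 3: proof of (5).* Put $b=\sqrt{D(\tau)/\tau}$ and $f_\pi(\sigma)=b\,g_\tau(\sigma\pi^{-1})$. Then $\|f_\pi\|_K\le1$ and $|f_\pi|\le b=f_\pi(\pi)$. For each $\sigma$, the average of $f_\pi(\sigma)^2$ over $\pi$ is at most $1/\tau$.

Fix a strategy. Let $P_0$ and $P_\pi$ be the laws of its history under $0$ and $f_\pi$. The average over $\pi$ of

$$\mathrm{KL}(P_0\|P_\pi)=\tfrac12\,\mathbb E_0\sum_tf_\pi(\sigma_t)^2$$

is at most $T/(2\tau)$. By Pinsker's inequality, the average total variation distance is at most $\frac12\sqrt{T/\tau}$.

The variable $T^{-1}\sum_tf_\pi(\sigma_t)$ lies in $[-b,b]$. On average over $\pi$, its mean is at most $\tau^{-1/2}$ under $P_0$, and hence at most $\tau^{-1/2}+b\sqrt{T/\tau}$ under $P_\pi$. This proves (5).

*Step 4: proof of (6).* For uniform $\pi$, we have $\|K(\cdot,\sigma)-\mathbb EK(\cdot,\pi)\|_K^2=1-\mu_1\le1$. Random search therefore has regret at most $T$.

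For the other bound, use phases of lengths $m=1,2,4,\dots$. All permutations are initially active. In each phase, compute the Kriging mean $\hat f$ and variance $v$ with nugget $\ell$, using only the data of that phase. Always query an active point of largest variance. The design of a phase is then independent of its noise.

Variances decrease with time, and $v\le2\ell\log(1+v/\ell)$ since $v\le1\le\ell$. After a complete phase, (10) thus gives, on the active set,

$$v\le w_m^2:=2\ell\,\Gamma(T/\ell)/m.$$

If $(b_t)$ are the Kriging weights at $\sigma$, then

$$v(\sigma)=\Big\|K(\cdot,\sigma)-\sum_tb_tK(\cdot,\sigma_t)\Big\|_K^2+\ell\sum_tb_t^2.$$

So $\hat f(\sigma)$ has bias at most $w_m$, and Gaussian noise of variance at most $w_m^2/\ell$. Outside an event of probability at most $2TN!\,e^{-2\ell}\le1/T$, we have $|\hat f-f|\le3w_m$ on the active set after every complete phase.

Keep the points whose estimate is within $6w_m$ of the best active estimate. The maximizers of $f$ survive, and every survivor has gap at most $12w_m$. The next phase costs at most $24mw_m$. The sum of these costs over dyadic $m\le T$ is at most $120\sqrt{T\ell\,\Gamma(T/\ell)}$. The first round and the exceptional event each contribute at most $2$. ∎

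## B Proofs for Section 3

We identify a function on $S_N$ with a function of $x\in[0,1)^N$ through the ranking of the coordinates. This is an isometry of $L^2$ spaces, and we ignore the null set of ties. For the Mallows kernel, (1) shows that the $\mu_i$ are the nonzero eigenvalues of

$$\tilde\rho=\mathbb E[\chi_G\otimes\chi_G]\quad\text{on }L^2([0,1)^N),\qquad\text{where }\chi_G(x)=\prod_{ij\in G}\operatorname{sign}(x_j-x_i).$$

For a positive operator $A$ of trace one, $\operatorname{Ent}(A)$ denotes the entropy of its eigenvalues.

### B.1 Lemmas

**Lemma 1.** *Let $K=K^M$. For every finite-dimensional subspace $V$ of $L^2([0,1)^N)$,*

$$D(\tau)\le\dim V+\tau\,\mathbb E\operatorname{dist}(\chi_G,V)^2.\tag{11}$$

*Next, let $\mathcal F$ be a set of graphs, and let $(e_y)$ be a finite orthogonal family of functions with norms at most one. Put*

$$Q_{yy'}=\sum_{F\in\mathcal F}\mathbb P(G=F)\langle\chi_F,e_y\rangle\langle\chi_F,e_{y'}\rangle.$$

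*If $Q\ne0$, then*

$$\frac1{D(\tau)}\le\frac1{\tau\operatorname{Tr}Q}+\frac{\operatorname{Tr}Q^2}{(\operatorname{Tr}Q)^2}.\tag{12}$$

*Proof.* By Ky Fan's maximum principle, $\sum_{i>\dim V}\mu_i\le\mathbb E\operatorname{dist}(\chi_G,V)^2$. This gives (11).

The matrix $Q$ is obtained from $\tilde\rho$ by dropping positive terms and applying a contraction. Its ordered eigenvalues therefore satisfy $\nu_i\le\mu_i$. By Cauchy–Schwarz,

$$(\operatorname{Tr}Q)^2\le\sum_i\frac{\nu_i}{1+\tau\nu_i}\sum_i\nu_i(1+\tau\nu_i)\le\frac{D(\tau)}\tau\big(\operatorname{Tr}Q+\tau\operatorname{Tr}Q^2\big).\qquad∎$$

**Lemma 2.** *Let $A$ be the operator on $L^2[0,1]$ with one of the kernels*

$$A^M=(1-(1-q)|x-y|)^{N-1},\qquad A^P=q^{|\lceil Nx\rceil-\lceil Ny\rceil|},\qquad A^0=e^{-\beta|x-y|}.$$

1. *$A$ is positive with trace one, and its eigenvalues satisfy $\alpha_j\le5\beta/j^2$ for $j\ge2$.*
2. *$H$ is continuous and has the asymptotics stated in Section 3.1.*
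3. *For both $K^M$ and $K^P$, we have $\operatorname{Ent}(\rho)\le(1+o(1))NH(\beta)$.*

*Proof.* Moving one coordinate from $x$ to $y$ reverses its comparisons with exactly the coordinates in between. Hence each one-coordinate partial trace of $\tilde\rho$ is $A^M$.

For $K^P$, choose unit vectors with $\langle v_i,v_j\rangle=q^{|i-j|}$, and let $v_\sigma=\bigotimes_iv_{\sigma(i)}$. By (1), the average of $v_\sigma v_\sigma^{\top}$ has the same nonzero spectrum as $\rho$. Its one-coordinate partial traces equal $N^{-1}\sum_jv_jv_j^{\top}$, which has the nonzero spectrum of $A^P$.

So $A^M$ and $A^P$ are positive with trace one. The same is classical for $A^0$. The entropy of a positive trace-one operator on a tensor product is at most the sum of the entropies of its partial traces [1]. Thus

$$\operatorname{Ent}(\rho)\le N\operatorname{Ent}(A),\qquad A=A^M\text{ or }A^P\text{ respectively}.\tag{13}$$

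Cut $[0,1]$ into $r$ equal intervals. In all three cases, the mean of $1-A(x,y)$ over pairs in a common interval is at most $\beta/r$. For $A^P$, this holds because the intervals contain at most $N$ grid points in total. Ky Fan's principle, applied to the indicators of the intervals, gives

$$\sum_{j>r}\alpha_j\le\beta/r.$$

Taking $r=\lfloor j/2\rfloor$ yields $\alpha_j\le\beta/\lfloor j^2/4\rfloor$, which proves the first claim.

Let $J$ have law $(\alpha_j)$. We use the following fact: a positive integer variable whose tail at $r$ is at most $4/r$ has entropy bounded by an absolute constant. This is Gibbs' inequality against the weights $6/(\pi j)^2$. By taking subsequences, it suffices to consider three cases.

- *Case $\beta\to\infty$.* Apply the fact to $\lceil J/\lceil\beta\rceil\rceil$ to get $\operatorname{Ent}(A)\le\log\beta+O(1)$. Moreover, the row integrals of $A^0$ are at most $2/\beta$, so $H(\beta)\ge\log(\beta/2)$.
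- *Case $\beta\to\beta_0\in(0,\infty)$.* The kernels converge uniformly to $e^{-\beta_0|x-y|}$, so each eigenvalue converges. By the first claim and dominated convergence, $\operatorname{Ent}(A)\to H(\beta_0)>0$.
- *Case $\beta\to0$.* We have $A(x,y)=1-\beta|x-y|+o(\beta)$ uniformly. The inequalities $\iint A\le\alpha_1\le(\iint A^2)^{1/2}$ give $1-\alpha_1\sim\beta/3$. Apply the fact to $J$ conditioned on $J>1$ to get $\operatorname{Ent}(A)\sim\frac\beta3\log\frac1\beta$.

With (13), this proves the last two claims. ∎

The next lemma produces the corners of $u^M$. Let $\Pi_0,\dots,\Pi_Z$ be partitions of $[N]$, each at least as coarse as the previous one. A *node* is a pair $(C,z)$ with $C\in\Pi_z$, and $z$ is its *height*. A *cut* is a family of nodes whose sets partition $[N]$. Let $W$ be the largest sum of heights of a cut.

**Lemma 3.** *For every integer $h\ge1$,*

$$\sum_{z=1}^Z|\Pi_z|\le\frac h2W+2^{-h}NZ.$$

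*Proof.* Put $b=2^{-h}Z$, $\psi_j(w)=jw/2-2^jb$ and $\Psi=\max_{0\le j\le h}\psi_j$. The function $\Psi$ is nondecreasing, $\Psi(0)=-b$, and $\Psi(w)=hw/2-Z$ for $w\ge Z$. We claim that, for $w_1,w_2\ge0$,

$$\Psi(w_1)+\Psi(w_2)+\min(w_1,w_2,Z)\le\Psi(w_1+w_2).\tag{14}$$

Let $y$ be the minimum and $w=w_1+w_2$. By symmetry, assume that $\Psi(w_1)=\psi_i(w_1)$ and $\Psi(w_2)=\psi_j(w_2)$ with $i\le j$. The left side of (14) equals

$$\psi_j(w)+y-\tfrac{j-i}2w_1-2^ib.$$

- If $i\le j-2$, use $y\le w_1$ to bound it by $\psi_j(w)$.
- If $j=h$ and $i=h-1$ or $i=h$, use $y\le(w_1+Z)/2$ or $y\le Z$ respectively to bound it by $\psi_h(w)$.
- If $i=j<h$, use $y\le w/2$ to bound it by $\psi_{j+1}(w)$.
- If $i=j-1$ and $j<h$, use $y\le w_1/2+w/4$ to bound it by $(\psi_j(w)+\psi_{j+1}(w))/2$.

This proves (14).

The nodes form a forest under inclusion. For a node $v=(C,z)$, let $S_v$ count the nodes of positive height in its subtree. Let $W_v$ be the largest sum of heights of a cut of that subtree. We show by induction on $z$ that

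$$S_v-z\le\Psi(W_v)+b|C|.$$

This is clear for $z=0$. If $v$ has children $v_1,\dots,v_r$, then

$$S_v-z=\sum_i\big(S_{v_i}-(z-1)\big)+(r-1)(z-1).$$

Moreover, $W_{v_i}\ge z-1$ and $W_v\ge\sum_iW_{v_i}$. Applying (14) $r-1$ times completes the induction.

At a root, $W_v\ge Z$, so $S_v\le hW_v/2+b|C|$. Summing over the roots proves the lemma. ∎

The last lemma describes the graphs that attain this bound. Fix integers $h\ge1$ and $d\ge2$, and put

$$m=d^{2^h},\qquad n=2^hm,\qquad J_k=m^{2^{-k}}\ \ (1\le k\le h),\qquad J=J_1\cdots J_h=m/d.$$

Index $n$ items by pairs $(t,i)$, with a *type* $t\in\{0,1\}^h$ and $i\in[m]$. The *level* $k(t)$ is the position of the last $1$ in $t$, with $k(0)=0$. For $t\ne0$, let $t^-$ be obtained by changing that $1$ to $0$.

A choice of $\pi_t\in S_m$ for each $t\ne0$ defines a forest, in which the parent of $(t,i)$ is $(t^-,\pi_t(i))$. The edge between them is given level $k(t)$. Let $\mathcal F$ be the set of these $(m!)^{2^h-1}$ forests. Each has $n-m$ edges.

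Let $\mathcal Y$ be the set of labellings of the items by $[J_1]\times\dots\times[J_h]$ that use each label exactly $d$ times within each type. Call $y\in\mathcal Y$ and $F\in\mathcal F$ *compatible* if, for every $k$, the ends of each edge of level $k$ share their first $k$ label coordinates. Let $B$ be the $\mathcal Y\times\mathcal F$ zero-one matrix of compatibility.

**Lemma 4.** *We have*

$$\operatorname{Tr}(BB^{\top})\ge e^{-2n}J^nm^{mh/2},\qquad\frac{\operatorname{Tr}\big((BB^{\top})^2\big)}{(\operatorname{Tr}BB^{\top})^2}\le(4e^2)^nm^{-(n-m)}.$$

*Proof.* First, $|\mathcal Y|=(m!/(d!)^J)^{2^h}\ge(J/e)^n$. Within a type, each label prefix of length $k$ is carried by $m/(J_1\cdots J_k)=J_k$ items. There are $2^{k-1}$ types of level $k$. So the number of forests compatible with a given labelling is

$$\prod_{t\ne0}(J_{k(t)}!)^{m/J_{k(t)}}\ge e^{-n}\prod_{k=1}^hJ_k^{m2^{k-1}}=e^{-n}m^{mh/2}.$$

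This proves the first bound.

Renumbering the items within each type acts transitively on $\mathcal F$ and preserves compatibility. Fix the forest $F_0$ with all $\pi_t=\mathrm{id}$. Draw $y,y'$ independently and uniformly among the labellings compatible with $F_0$. Let $M(y,y')$ count the forests compatible with both. The ratio in the lemma equals $\mathbb EM(y,y')/|\mathcal F|$. Since $|\mathcal F|\ge e^{-n}m^{n-m}$, it suffices to show that $\mathbb EM\le(4e)^n$.

Compatibility with $F_0$ means that coordinate $k$ of the label of $(t,i)$ depends only on $i$ and on the word $w=t_1\cdots t_{k-1}$. Write this coordinate as $y_w(i)$. We can generate $y$ in order of increasing word length. For $|w|=k-1$, the colourings attached to the proper prefixes of $w$ divide $[m]$ into classes of size $b=J_k^2$. The colouring $y_w$ splits each class, independently and uniformly, into $J_k$ colours of equal size.

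Let $H_w(y)\subset S_m$ be the group that preserves the colourings of all prefixes of $w$, including $w$ itself. Associating $w$ with the type $w10\cdots0$ gives

$$M(y,y')=\prod_{|w|<h}|H_w(y)\cap H_w(y')|.$$

Condition on all colourings of $y$ and $y'$ generated before those of $w$. By Cauchy–Schwarz, the factor for $w$ has conditional mean

$$\sum_{\pi\in S_m}\mathbb P(\pi\in H_w(y))\,\mathbb P(\pi\in H_w(y'))\le U^{m/b}.$$

Here $U$ is the sum, over $\pi\in S_b$, of the squared probability that $\pi$ preserves a uniform balanced colouring of $[b]$.

There are $b!/(J_k!)^{J_k}$ balanced colourings. An orbit of $S_b$ on pairs of them is determined by a contingency table with $b$ entries that sum to $b$. So there are at most $4^b$ orbits, and Burnside's lemma gives

$$U\le4^b\,\frac{(J_k!)^{2J_k}}{b!}\le4^b\,\frac{b^b}{b!}\le(4e)^b.$$

Each of the $2^h-1$ factors thus has conditional mean at most $(4e)^m$. Hence $\mathbb EM\le(4e)^n$. ∎

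### B.2 Proof of Theorem 1

Put $\Lambda=NH(\beta)$ and $Y=\log(1/\mu_I)/\Lambda\ge0$. By Lemma 2, $\limsup\mathbb EY\le1$. To prove (8), it therefore suffices to show that $\mathbb P(Y<1-\epsilon)\to0$ for all $\epsilon>0$.

By taking subsequences, we may assume that $\beta$ converges in $[0,\infty]$. If $\beta\to\infty$, the claim follows from (2). We assume in Steps 1–3 that $\beta$ is bounded, so that $\theta\sim\beta/N$ and $N\beta\to\infty$. We refer to [5] for the standard facts on representations.

*Step 1: concentration of characters.* The matrix $\rho$ commutes with the right translations $U_gf(\sigma)=f(\sigma g)$. Choose an eigenbasis adapted to the isotypic decomposition. Let $\lambda$ be the partition of $N$ attached to the $I$-th eigenvector, and $d_\lambda$ the dimension of the corresponding irreducible representation. The eigenvalue $\mu_I$ has multiplicity at least $d_\lambda$, so

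$$\log(1/\mu_I)\ge\log d_\lambda.\tag{15}$$

Fix $r\ge2$. Let $X_r$ be the character of $\lambda$ at an $r$-cycle, divided by $d_\lambda$. Let $\pi,\pi'$ be independent uniform $r$-cycles. The operator $\mathbb EU_\pi$ acts as the scalar $X_r$ on the isotypic component of $\lambda$. Also, $\operatorname{Tr}(U_g\rho)$ is the mean of $K(\cdot,\mathrm{id})$ over the conjugates of $g$. Writing $|g|$ for the distance from $g$ to the identity, we get

$$\mathbb EX_r=\mathbb Eq^{|\pi|},\qquad\mathbb EX_r^2=\mathbb Eq^{|\pi\pi'|}.$$

A fixed point of $g$ forms an inversion with $i$ exactly when it lies between $i$ and $g(i)$. So if $g$ moves at most $2r$ points, then for both distances

$$|g|=\sum_i|g(i)-i|+O_r(1).$$

Thus $|\pi\pi'|-|\pi|-|\pi'|$ is $O_r(1)$ when the supports are disjoint. Otherwise it is $O_r(N)$, and this happens with probability at most $r^2/N$. Since $z\mapsto q^z$ is $\theta$-Lipschitz on $[0,\infty)$,

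$$\operatorname{Var}X_r=O_r(\beta/N).\tag{16}$$

*Step 2: the case $\beta\to\beta_0>0$.* Write $\alpha_j=\alpha_j(\beta_0)$. With $x_{r+1}=x_1$, Step 1 gives

$$X_r\longrightarrow\int_{[0,1]^r}\prod_{i=1}^re^{-\beta_0|x_i-x_{i+1}|}\,dx=\sum_j\alpha_j^r\quad\text{in probability}.$$

We use the following result of [18], in which $\lambda'$ is the conjugate partition. If $\lambda_j/N\to a_j$ and $\lambda'_j/N\to b_j$ for every $j$, then $X_r\to\sum_ja_j^r-\sum_j(-b_j)^r$ for every $r\ge2$.

These limits are the moments of the signed measure $\sum_ja_j^2\delta_{a_j}-\sum_jb_j^2\delta_{-b_j}$ on $[-1,1]$. They therefore determine $(a_j)$ and $(b_j)$. By compactness, $\lambda_j/N\to\alpha_j$ in probability for every $j$.

Deleting the rows after the $r$-th does not increase $d_\lambda$. The hook formula then gives

$$d_\lambda\ge\frac{(\lambda_1+\dots+\lambda_r)!}{\prod_{j\le r}(\lambda_j+r-1)!}.$$

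Hence

$$\frac1N\log d_\lambda\ge\sum_{j\le r}\alpha_j\log\frac{\alpha_1+\dots+\alpha_r}{\alpha_j}-o_{\mathbb P}(1).$$

The sum tends to $H(\beta_0)$ as $r\to\infty$. We conclude by (15).

*Step 3: the case $\beta\to0$.* Now $\mathbb E(1-X_2)\sim2\beta/3$. Since $N\beta\to\infty$, (16) shows that $1-X_2\sim2\beta/3$ in probability. Frobenius' formula reads

$$N(N-1)X_2=\sum_j\lambda_j(\lambda_j-1)-\sum_j\lambda'_j(\lambda'_j-1).$$

With $m=N-\lambda_1$, it gives

$$m\le(N-1)(1-X_2),\qquad N(N-1)(1-X_2)=2Nm+O(m^2).$$

Thus $m\sim N\beta/3$ in probability.

For $m\le N/2$, we have $d_\lambda\ge\binom{N-m}m$. Indeed, we may start the first row of a standard tableau with $1,\dots,m$, and choose any $m$ of the other entries for the lower rows. Therefore

$$\log d_\lambda\ge(1-o_{\mathbb P}(1))\frac{N\beta}3\log\frac1\beta.$$

This completes the proof of (8).

*Step 4: regret and information gain.* Observe that

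$$\frac{D(\tau)}\tau=\mathbb E\frac1{1+\tau\mu_I},\qquad\frac{\Gamma(\tau)}\tau=\mathbb E\frac{\log(1+\tau\mu_I)}{\tau\mu_I}.$$

Both integrands lie in $[0,1]$. The asymptotics of $H$ and $N\beta\to\infty$ give $\Lambda/\log N\to\infty$.

In the first case of the theorem, take $\tau=e^{(1-\epsilon/2)\Lambda}$. Then $T/\tau\to0$, and (8) gives $D(T)/T\ge D(\tau)/\tau\to1$. By (5) and (6), $R_T/T\to1$. By (4) and Hadamard's inequality, $\gamma_T/T\to\frac12\log2$.

In the second case, $\log\ell=o(\log T)$. So (8) gives $\Gamma(\tau)/\tau\to0$ for both $\tau=T$ and $\tau=T/\ell$. We conclude by (4) and (6). ∎

### B.3 Proof of Theorem 2

By (7), it suffices to prove that $D(T)=(N!)^{u(s)+o(1)}$.

Taking $f=K(\cdot,\mathrm{id})$ in (3) and using (2) gives

$$1/D(T)\le1/T+(N!)^{-(1-c)+o(1)}.$$

Since $D(T)\le\min(T,N!)$, this settles the case $a=0$ and the range $s\le1-c$. We now assume that $a>0$ and $1-c<s<1+a$. The range $s\ge1+a$ then follows by monotonicity of $D$ and continuity of $u$.

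In Steps 1–4, $K=K^M$, $u=u^M(s)$, and $h\ge1$ is fixed so that $s\in[s_{h-1},s_h]$.

*Step 1: an approximating subspace.* Let $L=\lceil\log_2N\rceil$, $Z=\lfloor cL\rfloor$ and $\delta=1-u$. For $0\le z\le L$, a *cell of height $z$* is a dyadic interval of length $2^{z-L}$. The *meeting height* of two points is the least height at which they share a cell.

Given $G$ and $x$, let $\Pi_z$ be the partition of $[N]$ into connected components for the edges of $G$ with meeting height at most $z$. Let $W(G,x)$ be the quantity of Lemma 3 for $\Pi_0,\dots,\Pi_Z$.

A *pattern* is a subset of $[0,1)^N$ defined by prescribing:

- a partition of $[N]$ into sets $C$, each with a height $z_C\le Z$;
- for each $C$, a cell of height $z_C$ that contains all $x_i$ with $i\in C$;
- the order of these coordinates, and the meeting heights of consecutive ones.

Let $V$ be the span of the indicators of the patterns with $\sum_Cz_C\ge\delta NL$.

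Consider the patterns with $k$ sets. There are at most $2^NN!/k!$ choices of sets with their internal orders. There are at most $(L+1)^N$ choices of heights and meeting heights, and at most $(2N)^k2^{-\delta NL}$ choices of cells. Summing over $k$ gives

$$\dim V\le N!\,2^{-\delta NL}\big(2e^2(L+1)\big)^N=(N!)^{u+o(1)}.\tag{17}$$

We claim that $\chi_G\mathbf 1_{\{W(G,\cdot)\ge\delta NL\}}\in V$ for every $G$. Take a point $x$, a cut of its partitions, and the pattern containing $x$ that this cut defines. We check that the sign and the meeting height of every edge of $G$ are constant on this pattern.

This is clear for an edge inside one set $C$. Consider an edge from $i\in C$ to $j\in C'\ne C$, with $z_C\ge z_{C'}$. The point $x_j$ is not in the cell of $C$, since otherwise $j$ would belong to the component $C$ of $\Pi_{z_C}$. The cells of $C$ and $C'$ are therefore disjoint, and they determine the sign and the meeting height.

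So $\chi_G$ and all the $\Pi_z$ are constant on the pattern. Fix one optimal cut for each sequence of partitions. The set $\{W(G,\cdot)\ge\delta NL\}$ is then a disjoint union of such patterns, which proves the claim. Consequently, for uniform $x$,

$$\mathbb E\operatorname{dist}(\chi_G,V)^2\le\mathbb P\big(W(G,x)<\delta NL\big).\tag{18}$$

*Step 2: the upper bound.* Suppose that $W<\delta NL$. Add the edges of $G$ in order of increasing meeting height, up to height $Z$, and skip those that close a cycle. This gives a forest $F$ with edge heights $z_e$. Exactly $N-|\Pi_z|$ of its edges have height at most $z$. The roots form a cut, so $|F|=N-|\Pi_Z|\ge N-W/Z$. By Lemma 3,

$$\begin{aligned}\sum_{e\in F}(aL-z_e)&=|F|(aL-Z)+\sum_{z=0}^{Z-1}(N-|\Pi_z|)\\&\ge\Big(N-\frac WZ\Big)(aL-Z)+NZ-N-\frac h2W-2^{-h}NZ\\&\ge NL\Big[(a-c)\Big(1-\frac\delta c\Big)+c-\frac{h\delta}2-c2^{-h}-o(1)\Big].\end{aligned}$$

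Without the $o(1)$, the bracket is affine in $\delta$. It equals $s_h-u_h$ at $\delta=c2^{-h}$, and $s_{h-1}-u_{h-1}$ at $\delta=c2^{1-h}$. It therefore equals $s-u$.

Now fix a forest with $m<N$ edges and given heights. The probability that it lies in $G$, with the ends of each edge $e$ in a common cell of height $z_e$, is

$$\prod_ep\,2^{z_e-L}\le N^{-m}\,2^{-\sum_e(aL-z_e)+o(NL)}.$$

There are at most $N^{2m}/m!$ forests with $m$ edges, and at most $(L+1)^N$ choices of heights. A union bound gives

$$\mathbb P(W<\delta NL)\le e^N(L+1)^N\,2^{-NL(s-u-o(1))}=(N!)^{u-s+o(1)}.$$

By (11), (17) and (18), $D(T)\le(N!)^{u+o(1)}$.

*Step 3: a peak on $n$ items.* We use the notation of Lemma 4, and the Mallows kernel on $S_n$ with the same $q$. Expand a point of $[0,1)$ in mixed radix, with leading digits

$$(y^1,\epsilon^1,\dots,y^h,\epsilon^h),\qquad y^k\in[J_k],\quad\epsilon^k\in\{-1,0,1\}.$$

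Points with distinct digit strings are ordered lexicographically. Call $(y^1,\dots,y^h)$ the label of the point. With the convention $\epsilon^0=1$, put

$$\omega_t=\epsilon^{k(t)}\prod_{k>k(t)}\mathbf 1_{\{\epsilon^k=0\}}.$$

For $y\in\mathcal Y$, define

$$e_y(x)=J^{n/2}\prod_{(t,i)}\omega_t(x_{t,i})\,\mathbf 1_{\{x_{t,i}\text{ has label }y_{t,i}\}}.$$

These functions have disjoint supports and norms at most one. We claim that, for $F\in\mathcal F$,

$$\langle\chi_F,e_y\rangle=\pm\,2^{n-m}\,3^{-hn}J^{-n/2}B_{yF},\tag{19}$$

with a sign that depends only on $F$.

Orient each comparison as child minus parent. On the support of $e_y$, an edge of level $k$ has $\epsilon^k=0$ at the parent and $\epsilon^k=\pm1$ at the child. Its sign therefore does not depend on later digits. Multiply this sign by the child's $\epsilon^k$ and sum over the two values. The result is $2$ if the two ends agree on all digits before $\epsilon^k$, and $0$ otherwise.

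Now sum out the digits $\epsilon^k$ of all items, for $k=h,h-1,\dots,1$. At stage $k$:

- an item of level above $k$ must copy its parent's digit, by the constraints from the earlier stages, and contributes a factor $1$;
- an item of level below $k$ has digit $0$;
- an item of level $k$ contributes the factor $2$ and the agreement constraint just described.

At the end, only the constraints on the labels remain, and they express compatibility. Each configuration of digits has volume $(3^hJ)^{-n}$. This proves (19).

All $F\in\mathcal F$ have the same probability, which is at least $p^{n-m}e^{-pn^2}$. So the matrix $Q$ of Lemma 1 is a multiple of $BB^{\top}$. Apply (12) and (3) with $\tau=\operatorname{Tr}Q/\operatorname{Tr}Q^2$, and then Lemma 4. We obtain a function $g$ on $S_n$ with $g(\mathrm{id})=1$ and

$$\|g\|_K^2\le\frac2{\operatorname{Tr}Q}\le C_h^n\,e^{pn^2}p^{-(n-m)}m^{-mh/2},\qquad\|g\|_2^2\le\frac{2\operatorname{Tr}Q^2}{(\operatorname{Tr}Q)^2}\le C_h^n\,m^{-(n-m)},$$

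where $C_h$ depends only on $h$.

Choose the largest $d$ for which $n\le\min(1/p,\,N/\log N)$. Then $m=N^{c+o(1)}$, and the bounds become

$$\|g\|_K^2\le N^{n(s_h-u_h+o(1))},\qquad\|g\|_2^2\le N^{-n(u_h-1+c+o(1))}.\tag{20}$$

We call this a *block of order $h$*. A block of order $0$ is a single item with $g=1$. It satisfies (20) with $h=0$.

*Step 4: the lower bound.* Write $s=\eta s_h+(1-\eta)s_{h-1}$ with $\eta\in[0,1]$. Divide $[N]$ into blocks of consecutive items. Let blocks of order $h$ cover $\eta N+o(N)$ items, and blocks of order $h-1$ cover $(1-\eta)N+o(N)$ items. The remaining items are singletons.

Let $\phi(\sigma)$ be $q$ raised to the number of inversions of $\sigma$ between distinct blocks. Let $\sigma_C$ be the relative order of block $C$, and $g_C$ the function attached to that block. Put

$$f(\sigma)=\phi(\sigma)\prod_Cg_C(\sigma_C),$$

so that $f(\mathrm{id})=1$.

By (1), $K^M$ is the product of the kernels of the blocks and of a kernel for the pairs in distinct blocks. The function $\phi$ is the section of this last kernel at the identity, so it has norm one there. The inequality $\|f_1f_2\|_{K_1K_2}\le\|f_1\|_{K_1}\|f_2\|_{K_2}$ of [2], with (20), gives

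$$\|f\|_K^2\le(N!)^{s-u+o(1)}.$$

Under the uniform law, the orders $\sigma_C$ and the interleaving of the blocks are independent. The function $\phi$ depends only on the interleaving. Moreover, $\theta\sum_C|C|^2=O(N)$, so $\phi\le e^{O(N)}K^M(\cdot,\mathrm{id})$. By (2) and (20),

$$\|f\|_2^2=\|\phi\|_2^2\prod_C\|g_C\|_2^2\le(N!)^{-(1-c)-(u-1+c)+o(1)}=(N!)^{-u+o(1)}.$$

Now (3) gives $D(T)\ge(N!)^{u-o(1)}$. This completes the proof for the Mallows kernel.

*Step 5: the position kernel.* By (1), $K^P$ is a principal submatrix of the $N$-th Kronecker power of $A=(q^{|i-j|})_{i,j\le N}$. The eigenvalues $\alpha_j$ of $A/N$ are the nonzero eigenvalues of $A^P$. Put $r=c/(a+c)\le1/2$. Use $y/(1+y)\le y^r$, Cauchy interlacing and Lemma 2 to get

$$D(T)\le T^r\sum_i\mu_i^r\le T^re^N\Big(\sum_{j\le N}\alpha_j^r\Big)^N\le T^re^N\big(1+\beta^rN^{1-2r+o(1)}\big)^N.$$

In base $N!$, the exponent of the right side tends to $(s+1-a)/2$ if $a\le1$, and to $s/(1+a)$ if $a>1$. In both cases this is $u^P(s)$.

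For the lower bound, write $s=1-c+\eta(a+c)$ and $k=\lfloor\eta N\rfloor$. Take

$$f(\sigma)=\prod_{i\le k}\mathbf 1_{\{\sigma(i)=i\}}\prod_{i>k}q^{|\sigma(i)-i|}.$$

The diagonal entries of $A^{-1}$ are at most $(1+q^2)/(1-q^2)\le1/(1-q)$. The product inequality gives

$$\|f\|_K^2\le(1-q)^{-k}=(N!)^{a\eta+o(1)}.$$

Applying (2) to the last $N-k$ items gives

$$\|f\|_2^2\le\frac{\min\{(N-k)!,\ (1-q)^{-(N-k)}\}}{N!}=(N!)^{-(1-c+c\eta)+o(1)}.$$

Since $u^P(s)=1-c+c\eta=s-a\eta$, we conclude by (3). ∎

### B.4 Proof of Theorem 3

By (7), it suffices to prove that $D(T)=T^{\zeta+o(1)}$. Put $k=\log T/\log N$ and $\Delta=a+\kappa-2$. Then $k\to\infty$, $k=o(N)$ and $k=N^{\kappa+o(1)}$. Uniformly over integers $m=\xi k$ with $\xi$ bounded,

$$N^m=T^{\xi},\qquad m^m=T^{\kappa\xi+o(1)},\qquad p^m=T^{-a\xi+o(1)},\qquad(\log N)^m=T^{o(1)}.\tag{21}$$

In Steps 1 and 2 we assume that $\Delta>0$. Both fractions in the definition of $\zeta$ are then below one.

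*Step 1: the upper bound.* Let $\xi_0=\zeta/(2-\kappa)$ and $\xi_1=(1-\zeta)/\Delta$. By (21), there are at most $T^{\zeta+o(1)}$ graphs with at most $\xi_0k$ edges. We put their functions $\chi_G$ in $V$. We also have

$$\mathbb P(|G|\ge m)\le(eN^2p/m)^m=T^{-\Delta\xi+o(1)}.$$

So the graphs with more than $\xi_1k$ edges have total probability at most $T^{\zeta-1+o(1)}$.

Consider a graph with $m=\xi k$ edges, where $\xi_0<\xi\le\xi_1$. Put $n=\lceil(1-\zeta-\Delta\xi)\log_2T\rceil$. The *depth* of an edge $ij$ is the number of leading binary digits shared by $x_i$ and $x_j$. For a non-isolated vertex $i$, let $l_i$ be the largest depth of an incident edge.

Let each such vertex select its deepest edge, with ties broken by a fixed order on the edges. The selected edges form a forest, and each is selected at most twice. Along a fixed forest, the depths are independent, and each is at least $j$ with probability $2^{-j}$. Therefore

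$$\mathbb P_x\Big(\sum_il_i>2n\Big)\le2^m\binom{n+m}m2^{-n}=T^{\zeta-1+\Delta\xi+o(1)}.$$

Prescribing the first $l_i+1$ digits of each non-isolated coordinate defines a box on which $\chi_G$ and all the depths are constant. The set $\{\sum_il_i\le2n\}$ is a disjoint union of such boxes. We add their indicators to $V$. Over all graphs with $m$ edges, the number of these boxes is at most

$$\Big(\frac{eN}{2m}\Big)^{2m}\binom{2n+2m}{2m}2^{2n+2m}=T^{(2-2\kappa)\xi+2(1-\zeta-\Delta\xi)+o(1)}.$$

This exponent is affine in $\xi$. At $\xi_0$ it is at most $\zeta$, because $\zeta\ge(4-2\kappa)/(2a+\kappa)$. At $\xi_1$ it is at most $\zeta$, because $\zeta\ge(2-2\kappa)/(a-\kappa)$.

Summing over the $O(k)$ values of $m$, we obtain

$$\dim V\le T^{\zeta+o(1)},\qquad\mathbb E\operatorname{dist}(\chi_G,V)^2\le T^{\zeta-1+o(1)}.$$

The upper bound follows from (11).

*Step 2: the lower bound.* Fix $\xi>0$. Take a square $m\sim\xi k$, and let $J$ be $1$ or $\sqrt m$. For every set $S$ of $2m$ items, fix a division into two halves. Include in $\mathcal F$ all perfect matchings between these halves.

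Let $y$ be a labelling of $S$ by $[J]$ that uses the labels equally often in each half. Define

$$e_{S,y}(x)=\prod_{i\in S}\sqrt J\,\mathbf 1_{\{\lceil Jx_i\rceil=y_i\}}\,\omega_i(2\pi Jx_i),$$

where $\omega_i=\cos$ on the first half and $\omega_i=\sin$ on the second. Each factor has mean zero on its interval. Hence these functions are orthogonal, and $e_{S,y}$ is orthogonal to the matchings of every other set. Their norms are at most one. We have

$$\int_0^1\!\!\int_0^1\operatorname{sign}(z'-z)\cos(2\pi z)\sin(2\pi z')\,dz\,dz'=\frac1{2\pi}.$$

So a matching $F$ of $S$ satisfies $\langle\chi_F,e_{S,y}\rangle=\pm(2\pi J)^{-m}$ if it joins equal labels, with a sign that depends only on $F$. Otherwise the inner product is zero.

The matrix $Q$ of Lemma 1 thus has $\binom N{2m}=T^{(2-2\kappa)\xi+o(1)}$ identical diagonal blocks. Since $\Delta>0$, we have $pN^2=o(\log T)$, and each matching has probability $T^{-a\xi+o(1)}$. We apply (12) in the two cases.

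- If $J=1$, each block is the scalar $m!\,T^{-a\xi+o(1)}$. The choice $\xi=1/(a-\kappa)$ gives $D(T)\ge T^{(2-2\kappa)/(a-\kappa)-o(1)}$.
- If $J=\sqrt m$, each block is a multiple of the matrix $BB^{\top}$ of Lemma 4 with $h=1$. Hence $\operatorname{Tr}Q\ge T^{(2-a-3\kappa/2)\xi-o(1)}$ and $\operatorname{Tr}Q^2/(\operatorname{Tr}Q)^2\le T^{-(2-\kappa)\xi+o(1)}$. The choice $\xi=2/(2a+\kappa)$ gives $D(T)\ge T^{(4-2\kappa)/(2a+\kappa)-o(1)}$.

*Step 3: the case $\Delta\le0$.* Here $\kappa<1$ and $\zeta=1$. The upper bound is $D(T)\le T$.

The quantity $D(T)$ is nondecreasing in $\theta$. Indeed, write $K_\theta$ for the Mallows kernel with parameter $\theta$, so that $K_{\theta+\theta'}=K_\theta K_{\theta'}$. Multiply a competitor in (3) for $K_\theta$ by $K_{\theta'}(\cdot,\mathrm{id})$. This gives a competitor for $K_{\theta+\theta'}$, and neither norm increases.

We may therefore compare with the parameter $N^{-a'}$, for any $a'>2-\kappa\ge a$. Step 2 gives $D(T)\ge T^{(2-2\kappa)/(a'-\kappa)-o(1)}$. Letting $a'$ decrease to $2-\kappa$ completes the proof. ∎
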